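\documentclass[preprint,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\UU}{\mathcal{U}_{\mathbb{G}}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{Weak Closed-loop Solvability of Linear Quadratic Stochastic Optimal Control Problems: a Necessary and Sufficient Condition on the Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies indefinite linear quadratic stochastic optimal control (LQSOC) problems with bounded deterministic coefficients, in which the control is adapted to a given subfiltration $\GG$ of the Brownian filtration. A weak closed-loop strategy applies to the filter of the state a deterministic gain that is square-integrable on a right neighborhood of each time. Firstly, we prove that open-loop and weak closed-loop solvabilities are equivalent for all such problems if and only if, for every $s$, conditioning on $\GG$ maps functionals of the Brownian increments after $s$ to functionals of the same increments. This covers the observed Brownian component of Li, Wang, Xiong and Zhang, as well as deterministic delays, batch reports and some non-Gaussian filtrations. It excludes sampling of the Brownian motion and observation of a hidden signal in white noise. Secondly, we show that the equivalence stated by those authors, with gains locally square-integrable on $[0,T)$, needs an additional hypothesis, and we identify it exactly. Thirdly, for a fixed initial time, we restore the equivalence for every $\GG$ and for bounded random coefficients by using a weighted filter. Finally, we solve an example with delayed information.
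\end{abstract}
\begin{keyword}
Open-loop solvability; Weak closed-loop solvability; Linear quadratic stochastic optimal control; Partial information; Subfiltration.
\end{keyword}
\end{frontmatter}

\section{Introduction}
The theory of LQSOC problems goes back to Wonham \cite{Wonham} and Bismut \cite{Bismut}, and its indefinite version to Chen et al. \cite{CLZ}. Sun et al. \cite{SLY} showed that optimal controls may exist at all initial pairs although no square-integrable feedback gain is optimal. To represent such controls, Wang et al. \cite{WSY} introduced weak closed-loop strategies. These were later studied for mean-field systems in \cite{SW} and for regime switching systems in \cite{WLX}. For random coefficients, Sun et al. \cite{SXY} obtained a feedback representation under uniform convexity, and Zhang et al. \cite{ZYM} recently described the value of degenerate problems by a Riccati equation with a compensating measure. In all these works the controller has full information.

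Under partial information, one hopes that the optimal control is a linear feedback of the filter of the state. For additive noise this is the separation principle; see \cite{WonhamSep,GL,SX}. Multiplicative noise is known to obstruct separation under noisy observation; see, e.g., \cite{Gravell,SWXX}. Positive results nevertheless exist for some information patterns. Zhang and Xu \cite{ZX} obtained a conditional-mean feedback for It\^o systems with a constant input delay, and Ni et al. \cite{Ni} treated an indefinite problem with delay in discrete time. Hu and {\O}ksendal \cite{HO} studied LQSOC problems for jump diffusions with a general subfiltration.

The work closest to ours is that of Li, Wang, Xiong and Zhang \cite{LWXZ}. There the system is driven by two independent Brownian motions, one of which is observed instantly and exactly. Their main result \cite[Theorem 5]{LWXZ} states that open-loop and weak closed-loop solvabilities are equivalent, and they propose noisy observations of the state for further study. This leads to the question: \textit{For exactly which information filtrations does open-loop solvability always yield an optimal feedback of the filter with a deterministic gain?} We answer it for all subfiltrations of a Brownian filtration.

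Let $W=(W_1,\dots,W_d)$ be a standard Brownian motion on a complete probability space $(\Omega,\F,\mathbb P)$, with augmented natural filtration $\FF=\{\F_t\}_{0\le t\le T}$. The information is a right-continuous filtration $\GG=\{\G_t\}_{0\le t\le T}$ that contains the null sets and satisfies $\G_t\subseteq\F_t$. It does not depend on the control. Consider the system
\begin{equation}\label{system}
\begin{cases}
dx(t)=\big[Ax+Bu+b\big]dt+\sum_{i=1}^d\big[C_ix+D_iu+\sigma_i\big]dW_i(t),\quad t\in[s,T],\\
x(s)=x_0\in\R^n,
\end{cases}
\end{equation}
and the cost functional
\begin{equation}\label{cost}
\begin{split}
J(s,x_0;u)\triangleq\ &\E\int_s^T\big[\langle Qx,x\rangle+2\langle Sx,u\rangle+\langle Ru,u\rangle+2\langle q,x\rangle+2\langle\rho,u\rangle\big]dt\\
&+\E\big[\langle Gx(T),x(T)\rangle+2\langle g,x(T)\rangle\big].
\end{split}
\end{equation}
The admissible controls form the Hilbert space $\UU[s,T]$ of $\GG$-progressively measurable $\R^m$-valued processes with $\|u\|^2\triangleq\E\int_s^T|u|^2dt<\infty$.

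\medskip
\noindent\textbf{Problem (P)} For an initial pair $(s,x_0)\in[0,T)\times\R^n$, minimize $J(s,x_0;u)$ over $u\in\UU[s,T]$.
\medskip

The homogeneous problem, in which $b,\sigma_i,q,\rho,g$ vanish, is Problem (P)$^0$, with cost $J^0$. The problem with $R$ replaced by $R+\epsilon I_m$ is Problem (P)$_\epsilon$. Our contributions are the following.
\begin{itemize}
\item For bounded deterministic coefficients, the two solvabilities are equivalent for all data if and only if $\GG$ is \emph{increment preserving} in the sense of Definition \ref{def:IP} (Theorem \ref{thm:main}). Here gains are deterministic and square-integrable to the right of each time. For every other $\GG$, the equivalence already fails for a problem with positive weights, two states and one control. In particular, it does not extend to noisy observations of the state (Section \ref{sec:noisy}).
\item For an increment preserving $\GG$ and an open-loop solvable problem, one strategy is optimal for all initial pairs, and it is a local limit of the optimal strategies of Problem (P)$_\epsilon$ (Theorem \ref{thm:suff}). In \cite{LWXZ} the gain is asserted to be locally square-integrable on $[0,T)$. This is false in general (Remark \ref{rem:strict}), and Theorem \ref{thm:suff}(iii) gives the exact condition for it.
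\item For arbitrary $\GG$, bounded random coefficients and a fixed initial time, the equivalence holds if the filter $\E[x(t)|\G_t]$ is replaced by a weighted filter $\E[\Psi(t)^\top x(t)|\G_t]$ and the gain is allowed to be $\GG$-adapted (Theorem \ref{thm:weighted}).
\end{itemize}

The perturbation by $\epsilon$ comes from \cite{SLY,WSY}. Writing the gain as a mean control times the inverse of a mean state is a device of \cite{WSY,LWXZ}. The proof in \cite{LWXZ} also relies on a closed filtering equation and two Riccati equations, which are not available for a general $\GG$. We replace them by an averaging property of optimal controls (Lemma \ref{lem:avg}).

Section \ref{sec:pre} contains the assumptions and definitions. Section \ref{sec:open} studies optimal controls of least norm. Section \ref{sec:weak} proves the three theorems. Section \ref{sec:ex} gives examples, and Section \ref{sec:con} concludes.

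\section{Preliminaries}\label{sec:pre}
We write $|N|$ for the Frobenius norm of a matrix, $N^\dagger$ for its pseudoinverse, and $e_1,\dots,e_n$ for the standard basis of $\R^n$. The letter $L$ denotes a constant that may change from line to line. We put $\E_t\triangleq\E[\,\cdot\,|\G_t]$ and $\widehat x(t)\triangleq\E_t[x(t)]$, always taking $\GG$-optional versions. Identities between controls hold $dt\otimes d\mathbb P$-a.e. For $s\le t$, let $\F^s_t$ be the augmented $\sigma$-field generated by $W(r)-W(s)$, $r\in[s,t]$, and let $\F^s\triangleq\F^s_T$. For $f\in L^2(0,T;\R^d)$, put
\[
\mathcal E(f)\triangleq\exp\Big(\int_0^Tf^\top dW-\frac12\int_0^T|f|^2dt\Big).
\]
The map $f\mapsto\mathcal E(f)$ is continuous into $L^2(\Omega)$. As $f$ runs over the step functions supported in $[s,t]$, the variables $\mathcal E(f)$ span a dense subspace of $L^2(\F^s_t)$.

The following two assumptions are in force throughout, except that Section \ref{sec:weighted} relaxes the first.

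\begin{assum}\label{A1}
The functions $A,B,C_i,D_i,Q,S,R$ are deterministic, measurable and bounded, and $G$ is a constant matrix. The weights $Q,R,G$ are symmetric.
\end{assum}

\begin{assum}\label{A2}
The processes $b,q,\sigma_i,\rho$ are $\FF$-progressively measurable, $g$ is $\F_T$-measurable, and
\[
\E\Big[\Big(\int_0^T(|b|+|q|)dt\Big)^2+\int_0^T\Big(\sum_i|\sigma_i|^2+|\rho|^2\Big)dt+|g|^2\Big]<\infty.
\]
\end{assum}

No sign condition is imposed, and the nonhomogeneous terms need not be $\GG$-adapted. We will also start \eqref{system} from random states $\xi\in L^2(\F_s;\R^n)$, with the cost $J(s,\xi;u)$ given by \eqref{cost}. The next lemma is the standard estimate for linear equations; see \cite[Chapter 1]{YZ}.

\begin{lemma}\label{lem:est}
For $\xi\in L^2(\F_s;\R^n)$ and $u\in\UU[s,T]$, system \eqref{system} with $x(s)=\xi$ has a unique continuous solution, and $\E\sup_t|x(t)|^2<\infty$. In the homogeneous case,
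\[
\E\sup_{s\le r\le t}|x(r)|^2\le L\,\E\Big[|\xi|^2+\int_s^t|u|^2dr\Big],\qquad s\le t\le T,
\]
where $L$ depends only on $T$ and the bounds of the coefficients.
\end{lemma}

\begin{defn}
Problem (P) is open-loop solvable at $(s,\xi)$ if $J(s,\xi;\cdot)$ has a minimizer, called an optimal control. It is open-loop solvable if this holds at every $(s,x_0)\in[0,T)\times\R^n$.
\end{defn}

\begin{defn}\label{def:weak}
Let $\Theta:[s,T)\to\R^{m\times n}$ be deterministic and measurable, and let $\Lambda$ be a $\GG$-progressively measurable $\R^m$-valued process. Suppose that for every $\tau\in[s,T)$ there is $\tau'>\tau$ with
\begin{equation}\label{rightloc}
\int_\tau^{\tau'}\big(|\Theta|^2+\E|\Lambda|^2\big)dt<\infty.
\end{equation}

(i) An outcome of $(\Theta,\Lambda)$ at $x_0$ is a control $u\in\UU[s,T]$ such that $u=\Theta\widehat x+\Lambda$, where $x$ solves \eqref{system}. The pair is a weak closed-loop strategy on $[s,T]$ if it has an outcome at every $x_0$.

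(ii) The strategy is optimal if its outcome at every $x_0$ is an optimal control. It is strict if $\int_s^{T'}(|\Theta|^2+\E|\Lambda|^2)dt<\infty$ for every $T'<T$.

(iii) Problem (P) is weakly closed-loop solvable if it has an optimal weak closed-loop strategy on $[s,T]$ for every $s\in[0,T)$.
\end{defn}

Each $u\in\UU[s,T]$ is the outcome of $(0,u)$, so optimality in (ii) is the same as optimality among strategies. Condition \eqref{rightloc} ensures that a strategy determines the control.

\begin{lemma}\label{lem:unique}
A pair satisfying \eqref{rightloc} has at most one outcome at each $x_0$.
\end{lemma}
\begin{proof}
The difference $v$ of two outcomes satisfies $v=\Theta\widehat y$, where $y$ is the homogeneous state with control $v$ and $y(s)=0$. Let $\tau$ be the largest time such that $v=0$ a.e. on $[s,\tau]$. If $\tau<T$, Lemma \ref{lem:est} gives $\E|y(t)|^2\le L\int_\tau^t|\Theta|^2\E|y|^2dr$ on $[\tau,\tau']$. By Gronwall's inequality, $y$ and $v$ vanish there. This contradicts the choice of $\tau$.
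\end{proof}

\begin{remark}\label{rem:strict}
The strategies of \cite[Definition 3]{LWXZ} are the strict ones. With that definition the equivalence fails for every $\GG$. Take $n=m=1$, $T=2$ and
\[
dx=\one_{[0,1)}(t)u\,dt,\qquad J=\E|x(2)|^2.
\]
For $s<1$ the constant control $-x_0/(1-s)$ has cost zero, and for $s\ge1$ every control is optimal. Under a strict strategy on $[0,2]$, the mean states from $x_0$ and from $0$ differ at time $2$ by $x_0\exp(\int_0^1\Theta dt)$. For $x_0\neq0$ they cannot both vanish, so the strategy is not optimal. Thus \cite[Theorem 5]{LWXZ} does not hold as stated. The proof of \cite[Proposition 2]{LWXZ} extracts a finite subcover from intervals $[s,s+\Delta_s]$, which do not form an open cover.
\end{remark}

We can now state the condition on the information.

\begin{defn}\label{def:IP}
The filtration $\GG$ is increment preserving if, for all $0\le s<t<T$,
\begin{equation}\label{IP}
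\eta\in L^2(\F^s)\quad\Longrightarrow\quad\E[\eta|\G_t]\in L^2(\F^s).
\end{equation}
\end{defn}

In words, the estimate of a functional of the noise after $s$ does not involve the noise before $s$. Conditional expectations are orthogonal projections, so \eqref{IP} says that $\E_t$ commutes with $\E[\,\cdot\,|\F^s]$.

\section{Open-loop solvabilities}\label{sec:open}
\subsection{Minimal controls}
In this subsection $\GG$ is arbitrary. Let $\beta_s$ be the symmetric bilinear form of the quadratic form $(\xi,u)\mapsto J^0(s,\xi;u)$. By Lemma \ref{lem:est}, the identity
\begin{equation}\label{MN}
\langle M_su+N_s\xi,v\rangle=\beta_s\big((\xi,u),(0,v)\big),\qquad v\in\UU[s,T],
\end{equation}
defines a self-adjoint operator $M_s$ on $\UU[s,T]$ and an operator $N_s:L^2(\F_s;\R^n)\to\UU[s,T]$. Both are bounded uniformly in $s$. For some $\nu_s\in\UU[s,T]$, which is zero for Problem (P)$^0$,
\begin{equation}\label{quadratic}
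J(s,\xi;u)=\langle M_su,u\rangle+2\langle N_s\xi+\nu_s,u\rangle+J(s,\xi;0).
\end{equation}
An optimal control of least norm will be called \emph{minimal}.

\begin{lemma}\label{lem:min}
(i) A control $u$ is optimal at $(s,\xi)$ if and only if $M_s\ge0$ and $M_su+N_s\xi+\nu_s=0$. If optimal controls exist, exactly one is minimal, namely the one orthogonal to $\ker M_s$.

(ii) If $u$ and $u'$ are optimal (respectively, minimal) for Problem (P) at $(s,\xi)$ and $(s,\xi')$, then $u-u'$ is optimal (respectively, minimal) for Problem (P)$^0$ at $(s,\xi-\xi')$. For Problem (P)$^0$, both properties are preserved under linear combinations of pairs $(\xi,u)$.

(iii) If $u$ is optimal (respectively, minimal) at $(s,\xi)$ with state $x$, and $r\in[s,T)$, then $u|_{[r,T]}$ is optimal (respectively, minimal) at $(r,x(r))$.

(iv) If $u$ is minimal at $(s,\xi)$, then Problem (P)$_\epsilon$ has a unique optimal control $u_\epsilon$ at $(s,\xi)$ for each $\epsilon>0$, and $\|u_\epsilon-u\|\to0$ as $\epsilon\downarrow0$.
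\end{lemma}
\begin{proof}
Statement (i) follows from \eqref{quadratic}, and (ii) follows from (i). For (iii), replace $u$ on $[r,T]$ by any $v\in\UU[r,T]$. The cost changes by $J(r,x(r);v)-J(r,x(r);u|_{[r,T]})$, and the squared norm changes by $\|v\|^2-\|u|_{[r,T]}\|^2$. Both claims follow. For (iv), Problem (P)$_\epsilon$ has $M_s+\epsilon\ge\epsilon$ in place of $M_s$, so $u_\epsilon=(M_s+\epsilon)^{-1}M_su$. By the spectral theorem, this converges to the projection of $u$ onto $(\ker M_s)^\perp$, which is $u$.
\end{proof}

Statement (iv) is Tikhonov regularization; versions of it appear in \cite{WSY,LWXZ,ZYM}.

Suppose that Problem (P) is open-loop solvable at $(s,x_0)$ for every $x_0$. By Lemma \ref{lem:min}(ii), so is Problem (P)$^0$. Its minimal control and state at $(s,x_0)$ are $U_s(\cdot)x_0$ and $\Psi_s(\cdot)x_0$ for matrix-valued processes $U_s$ and $\Psi_s$. Define
\[
K_s(t)\triangleq\E[U_s(t)],\qquad\Phi_s(t)\triangleq\E[\Psi_s(t)],\qquad\kappa(s)\triangleq\E\int_s^T|U_s(t)|^2dt.
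\]
Then $\int_s^T|K_s|^2dt\le\kappa(s)<\infty$ and
\begin{equation}\label{meanODE}
\dot\Phi_s=A\Phi_s+BK_s,\qquad\Phi_s(s)=I_n.
\end{equation}

\subsection{Averaging over the past}
We treat increment preserving information and purely additive noise together.

\begin{assum}\label{A3}
Either $\GG$ is increment preserving, or $C_i=0$ and $D_i=0$ for all $i$.
\end{assum}

Put $\PP_s\triangleq\E[\,\cdot\,|\F^s]$ in the first case and $\PP_s\triangleq\E$ otherwise. On a process, $\PP_s$ acts at each time separately. In both cases $\PP_s\xi=\E\xi$ for $\xi\in L^2(\F_s;\R^n)$.

\begin{lemma}\label{lem:avg}
Let Assumption \ref{A3} hold, and let $u$ be optimal (respectively, minimal) for Problem (P)$^0$ at $(s,\xi)$. Then, for every $\Omega_0\in\G_s$, the process $\PP_s[\one_{\Omega_0}u]$ is optimal (respectively, minimal) for Problem (P)$^0$ at $(s,\E[\one_{\Omega_0}\xi])$.
\end{lemma}
\begin{proof}
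Let $\PP$ be either multiplication by $\one_{\Omega_0}$ or $\PP_s$. It is an orthogonal projection in $L^2(\Omega)$. We claim that
\begin{itemize}
\item[(a)] $\PP$ maps $\UU[s,T]$ into itself;
\item[(b)] if $y$ is the homogeneous state for an initial state $\zeta$ and a control $v$, then $\PP y$ is the homogeneous state for $\PP\zeta$ and $\PP v$.
\end{itemize}
Both are clear for multiplication by $\one_{\Omega_0}$. They are also clear for $\PP=\E$ when $C_i=D_i=0$.

Let $\GG$ be increment preserving and $\PP=\E[\,\cdot\,|\F^s]$. For $v\in\UU[s,T]$ and a.e. $t$, we have $\PP v(t)=\PP\E_tv(t)=\E_t\PP v(t)$. Hence $\PP v$ agrees a.e. with its $\GG$-optional projection, which proves (a). Next let $s\le r<r'$ and $\varphi\in L^2(\F_r)$. Since $\F^s=\F^s_r\vee\F^r$ and $\F^r$ is independent of $\F_r$, the variable $\PP\varphi=\E[\varphi|\F^s_r]$ is $\F_r$-measurable. Moreover,
\[
\PP\big[\varphi\,(W_i(r')-W_i(r))\big]=(\PP\varphi)(W_i(r')-W_i(r)).
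\]
By density of simple integrands, $\PP$ commutes with It\^o integrals over $[s,t]$. It also commutes with Lebesgue integrals and with the deterministic coefficients. Applying $\PP$ to the state equation gives (b).

The weights are deterministic and $\PP$ is self-adjoint, so (b) implies
\[
\beta_s\big((\PP\zeta,\PP v),(0,w)\big)=\beta_s\big((\zeta,v),(0,\PP w)\big),\qquad w\in\UU[s,T].
\]
By (a) and \eqref{MN}, this means that
\begin{equation}\label{commute}
M_s\PP v+N_s\PP\zeta=\PP(M_sv+N_s\zeta).
\end{equation}
By Lemma \ref{lem:min}(i), $\PP u$ is therefore optimal at $(s,\PP\xi)$. Taking $\zeta=0$ in \eqref{commute} shows that $\PP$ preserves $\ker M_s$, and hence $(\ker M_s)^\perp$. So $\PP u$ is minimal if $u$ is. Applying the two projections in turn completes the proof.
\end{proof}

\begin{proposition}\label{prop:predict}
Let Assumption \ref{A3} hold and let Problem (P) be open-loop solvable. Let $u$ be minimal for Problem (P)$^0$ at $(s,\xi)$, with state $x$. Then, for each $r\in[s,T)$,
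\begin{equation}\label{predict}
\E_r[u(t)]=K_r(t)\widehat x(r)\quad\text{for a.e. }t\in[r,T],\qquad
\E_r[x(t)]=\Phi_r(t)\widehat x(r)\quad\text{for all }t\in[r,T].
\end{equation}
In particular, in the same sense,
\begin{equation}\label{cocycle}
K_s(t)=K_r(t)\Phi_s(r),\qquad\Phi_s(t)=\Phi_r(t)\Phi_s(r).
\end{equation}
\end{proposition}
\begin{proof}
Let $\Omega_0\in\G_r$. By Lemmas \ref{lem:min}(iii) and \ref{lem:avg} and the uniqueness of minimal controls,
\[
\PP_r[\one_{\Omega_0}u]=U_r\,\E[\one_{\Omega_0}x(r)]\quad\text{on }[r,T].
\]
By (b) above, the corresponding states satisfy $\PP_r[\one_{\Omega_0}x(t)]=\Psi_r(t)\E[\one_{\Omega_0}x(r)]$. Take expectations in both identities. Since $\Omega_0$ is arbitrary and the functions $\varphi(t)\one_{\Omega_0}$ span a dense subspace of $L^2(r,T;L^2(\G_r))$, we get \eqref{predict}. Taking $\xi=e_j$ and expectations in \eqref{predict} gives \eqref{cocycle}.
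\end{proof}

\section{Weak closed-loop solvabilities}\label{sec:weak}
\subsection{Sufficiency}
We first construct the gain.

\begin{proposition}\label{prop:gain}
Let Assumption \ref{A3} hold and let Problem (P) be open-loop solvable. For $s\in[0,T)$, let $\tau(s)$ be the first zero of $\det\Phi_s$ in $(s,T]$, or $T$ if there is none.

(i) The interval $[0,T)$ is the disjoint union of at most countably many intervals $[s_k,\tau_k)$ with $\tau_k=\tau(s_k)$.

(ii) There is a deterministic measurable function $\Theta^*$ such that, for every $s$,
\begin{equation}\label{gain}
\Theta^*=K_s\Phi_s^{-1}\quad\text{a.e. on }[s,\tau(s)).
\end{equation}
It is square-integrable on $[s_k,c]$ for every $c\in(s_k,\tau_k)$.

(iii) If $u$ is minimal for Problem (P)$^0$ at some $(s,\xi)$, with state $x$, then $u=\Theta^*\widehat x$.
\end{proposition}
\begin{proof}
By continuity, $\tau(s)>s$. If $r\in[s,\tau(s))$, then $\Phi_s(r)$ is invertible, and \eqref{cocycle} gives
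\begin{equation}\label{consistent}
\tau(r)=\tau(s),\qquad K_r\Phi_r^{-1}=K_s\Phi_s^{-1}\quad\text{a.e. on }[r,\tau(s)).
\end{equation}
Thus every nonempty level set $\{s:\tau(s)=\tau_0\}$ is an interval of positive length with right endpoint $\tau_0$, which it does not contain. It contains its infimum $a$, because $[a,\tau(a))$ meets it. There are at most countably many such disjoint intervals, and (i) follows.

Define $\Theta^*=K_{s_k}\Phi_{s_k}^{-1}$ on $[s_k,\tau_k)$. Then (ii) follows from \eqref{consistent} and the continuity of $\Phi_{s_k}^{-1}$.

For (iii), fix a compact interval $[a,c]\subseteq[s,T)\cap[s_k,\tau_k)$. The process $w\triangleq u-\Theta^*\widehat x$ is $\GG$-progressively measurable and square-integrable on $[a,c]$. For $r\in[a,c)$, equations \eqref{predict} and \eqref{gain} give
\[
\E_r[w(t)]=\big[K_r(t)-\Theta^*(t)\Phi_r(t)\big]\widehat x(r)=0\quad\text{for a.e. }t\in[r,c].
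\]
So each component of $w$ is orthogonal to every process $\one_{\Omega_0}\one_{(r,r']}$ with $a\le r<r'\le c$ and $\Omega_0\in\G_r$. These processes span a dense subspace of the square-integrable $\GG$-progressively measurable processes on $[a,c]$; see \cite[Section 3.2]{KS}. Hence $w=0$ on $[a,c]$. Countably many such intervals cover $[s,T)$.
\end{proof}

Let $\bar u$ be the minimal control of Problem (P) at $(0,0)$, let $\bar x$ be its state, and put
\begin{equation}\label{offset}
\Lambda^*(t)\triangleq\bar u(t)-\Theta^*(t)\E_t[\bar x(t)].
\end{equation}

\begin{theorem}\label{thm:suff}
Let Assumptions \ref{A1}--\ref{A3} hold and let Problem (P) be open-loop solvable.

(i) For every $s$, the pair $(\Theta^*,\Lambda^*)$ is an optimal weak closed-loop strategy on $[s,T]$, and its outcomes are the minimal controls. It is the only pair that produces the minimal controls at all initial pairs.

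(ii) The corresponding pair $(\Theta_\epsilon,\Lambda_\epsilon)$ of Problem (P)$_\epsilon$ is square-integrable on $[0,T]$. For every $k$ and $c\in(s_k,\tau_k)$,
\[
\lim_{\epsilon\downarrow0}\int_{s_k}^c\big(|\Theta_\epsilon-\Theta^*|^2+\E|\Lambda_\epsilon-\Lambda^*|^2\big)dt=0.
\]

(iii) A strict optimal strategy on $[0,T]$ exists if and only if
\begin{equation}\label{energy}
\sup_{0\le s\le T'}\kappa(s)<\infty\quad\text{for every }T'<T.
\end{equation}
In this case $(\Theta^*,\Lambda^*)$ is strict, and the partition consists of the single interval $[0,T)$.
\end{theorem}
\begin{proof}
(i) Condition \eqref{rightloc} follows from Proposition \ref{prop:gain}, \eqref{offset} and Lemma \ref{lem:est}. Let $u$ be minimal at $(s,x_0)$, with state $x$. By Lemma \ref{lem:min}(ii) and (iii), the control $u-\bar u|_{[s,T]}$ is minimal for Problem (P)$^0$ at $(s,x_0-\bar x(s))$, with state $x-\bar x$. Proposition \ref{prop:gain}(iii) now gives $u=\Theta^*\widehat x+\Lambda^*$. By Lemma \ref{lem:unique} there is no other outcome.

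If $(\Theta,\Lambda)$ also produces all minimal controls, subtracting two outcomes and taking expectations gives $K_s=\Theta\Phi_s$ for every $s$. Hence $\Theta=\Theta^*$ by \eqref{gain}, and then $\Lambda=\Lambda^*$ by \eqref{offset}.

(ii) From \eqref{meanODE} and Gronwall's inequality,
\[
|\Phi_s(t)-I_n|\le L\big(1+\kappa(s)^{1/2}\big)(t-s)^{1/2}.
\]
So for each $\kappa_0>0$ there is $\Delta>0$ such that $|\Phi_s-I_n|\le1/2$ on $[s,(s+\Delta)\wedge T]$ whenever $\kappa(s)\le\kappa_0$. By \eqref{gain},
\begin{equation}\label{uniform}
\kappa(s)\le\kappa_0\quad\Longrightarrow\quad\int_s^{(s+\Delta)\wedge T}|\Theta^*|^2dt\le4\kappa_0.
\end{equation}
Problem (P)$_\epsilon$ satisfies the hypotheses of the theorem. Its homogeneous optimal control is $-(M_s+\epsilon)^{-1}N_sx_0$, so its function $\kappa$ is bounded by $L\epsilon^{-2}$. Applying \eqref{uniform} to this problem finitely many times gives $\Theta_\epsilon\in L^2(0,T)$. By \eqref{offset}, $\Lambda_\epsilon$ is square-integrable too.

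Let $K_s^\epsilon$, $\Phi_s^\epsilon$, $\bar u_\epsilon$, $\bar x_\epsilon$ refer to Problem (P)$_\epsilon$. By Lemmas \ref{lem:min}(iv) and \ref{lem:est}, $K^\epsilon_{s_k}\to K_{s_k}$ in $L^2$ and $\Phi^\epsilon_{s_k}\to\Phi_{s_k}$ uniformly. For small $\epsilon$, the matrix $\Phi^\epsilon_{s_k}$ is thus invertible on $[s_k,c]$, and the inverses converge uniformly there. By \eqref{gain}, $\Theta_\epsilon\to\Theta^*$ in $L^2(s_k,c)$. Also $\|\bar u_\epsilon-\bar u\|\to0$ and $\sup_t\E|\bar x_\epsilon(t)-\bar x(t)|^2\to0$. The convergence of $\Lambda_\epsilon$ now follows from \eqref{offset}.

(iii) Suppose that \eqref{energy} holds. By \eqref{uniform} and \eqref{offset}, $(\Theta^*,\Lambda^*)$ is strict. Moreover $\dot\Phi_0=(A+B\Theta^*)\Phi_0$ with a locally integrable coefficient, so $\tau(0)=T$.

Conversely, let $(\Theta,\Lambda)$ be any strict optimal strategy on $[0,T]$. Let the $j$th column of $\widetilde U$ be its outcome at $e_j$ minus its outcome at $0$, and let $\widetilde\Psi$ be the corresponding homogeneous state matrix. The mean $\widetilde\Phi\triangleq\E\widetilde\Psi$ solves the linear equation with coefficient $A+B\Theta$ and $\widetilde\Phi(0)=I_n$. It is therefore invertible on $[0,T)$. By Lemmas \ref{lem:min} and \ref{lem:avg}, the control $\PP_s[\widetilde U|_{[s,T]}]\widetilde\Phi(s)^{-1}x_0$ is optimal for Problem (P)$^0$ at $(s,x_0)$. Hence $\kappa(s)\le\|\widetilde U\|^2|\widetilde\Phi(s)^{-1}|^2$, which yields \eqref{energy}.
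\end{proof}

\subsection{Necessity}
We call the weights \emph{positive} if
\[
G\ge0,\qquad\begin{pmatrix}Q&S^\top\\S&R-I_m\end{pmatrix}\ge0.
\]
Then $M_s\ge1$ for every $s$, so Problem (P) has a unique optimal control at each initial pair, whatever $\GG$ is. From any failure of \eqref{IP} we build such a problem, in which the optimal mean state passes through the origin and leaves it again. A deterministic gain satisfying \eqref{rightloc} cannot produce this behavior.

\begin{proposition}\label{prop:nec}
Suppose that $\GG$ is not increment preserving. Then there is a homogeneous problem with $n=2$, $m=1$, $D_i=0$, piecewise constant coefficients and positive weights that has no optimal weak closed-loop strategy on $[0,T]$.
\end{proposition}
\begin{proof}
\textbf{Step 1.} \emph{Test functions.} There are $0<t_1<t_3<T$ and $\eta\in L^2(\F^{t_1})$ with $\E_{t_3}\eta\notin L^2(\F^{t_1})$. Replacing $\eta$ by $\E[\eta|\F_{t_3}]$, we may assume that $\eta\in L^2(\F^{t_1}_{t_3})$. By independence,
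\[
L^2(\F_{t_3})=L^2(\F_{t_1})\otimes L^2(\F^{t_1}_{t_3}).
\]
The orthogonal complement of $L^2(\F^{t_1}_{t_3})$ in this space is the closed span of the products $(\mathcal E(f_1)-1)\mathcal E(f_2)$, where $f_1$ and $f_2$ are step functions supported in $[0,t_1]$ and $[t_1,t_3]$. Hence there are such $f_1,f_2$, and a step function $f_3$ supported in $[t_1,t_3]$, for which
\[
\E\big[(E_1-1)E_2\,\E_{t_3}[E_3]\big]\ne0,\qquad E_j\triangleq\mathcal E(f_j).
\]
By the continuity of $\mathcal E$, we may assume that $f_2$ and $f_3$ are supported in $[t_2,t_3]$ for some $t_2\in(t_1,t_3)$. Since $\GG$ is right-continuous, $r\mapsto\E_r[E_3]$ is right-continuous in $L^2(\Omega)$. So there is $t_4\in(t_3,T)$ with
\begin{equation}\label{gamma}
\gamma\triangleq\int_{t_3}^{t_4}\E\big[(E_1-1)E_2\,\E_r[E_3]\big]dr\ne0.
\end{equation}

\textbf{Step 2.} \emph{The problem.} For $\delta>0$ and $\lambda\in\R$, let the state $x=(y,z)$ satisfy
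\begin{equation}\label{test}
dy=(y+\lambda z)f_1^\top dW+yf_2^\top dW,\qquad dz=\delta\one_{[t_1,t_2]}u\,dt+zf_3^\top dW,
\end{equation}
and let
\[
J(s,x_0;u)=\E\int_s^T\big[u^2+\one_{[t_3,t_4]}(u-y-z)^2\big]dt.
\]
The weights are positive. Start at $s=0$ from $x_0=(0,1)$. For any control, $\E y\equiv0$, $y(t_1)=\lambda(E_1-1)$ and $z(t_1)=1$. On $[t_3,T]$ the sum $y+z$ is constant in time and equals
\[
X=X_0+\delta E_3\int_{t_1}^{t_2}u\,dt,\qquad X_0\triangleq\lambda(E_1-1)E_2+E_3.
\]
For $r\in[t_3,t_4]$, the quantity $\E[u(r)^2+(u(r)-X)^2]$ is minimized by $u(r)=\frac12\E_r[X]$, with value $\E[X(X-\frac12\E_r[X])]$. Therefore the restriction of the optimal control to $[t_1,t_2]$ minimizes
\begin{equation}\label{reduced}
\E\int_{t_1}^{t_2}u^2dt+\langle\Xi X,X\rangle,\qquad\Xi\triangleq\int_{t_3}^{t_4}\Big(I-\frac12\E_r\Big)dr.
\end{equation}
Here $\Xi$ is a self-adjoint operator on $L^2(\Omega)$ with $0\le\Xi\le T$.

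\textbf{Step 3.} \emph{The optimal mean changes sign.} Let $u$ be optimal, and write $\|\cdot\|_2$ for the norm of $L^2(\Omega)$. In this step $L$ does not depend on $\delta$ or $\lambda$. Comparing with $u=0$ in \eqref{reduced} gives $\E\int_{t_1}^{t_2}u^2dt\le T\|X_0\|_2^2$. As $E_3$ is independent of $\F_{t_2}$,
\begin{equation}\label{small}
\|X-X_0\|_2\le L\delta(1+|\lambda|).
\end{equation}
Put $\ell=t_2-t_1$. The first-order condition for \eqref{reduced} in the direction of the constant control $1$ is
\[
\E\int_{t_1}^{t_2}u\,dt+\delta\ell\langle\Xi X,E_3\rangle=0.
\]
By independence $\E[(E_1-1)E_2E_3]=0$, so \eqref{gamma} gives
\[
\langle\Xi X_0,E_3\rangle=-\frac{\lambda\gamma}2+\langle\Xi E_3,E_3\rangle\ge-\frac{\lambda\gamma}2.
\]
Together with \eqref{small}, these relations yield
\[
\E z(t_2)=1-\delta^2\ell\langle\Xi X,E_3\rangle\le1+\delta^2\ell\Big[\frac{\lambda\gamma}2+L\delta(1+|\lambda|)\Big].
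\]
Fix $\delta$ with $L\delta<|\gamma|/4$. Then choose $\lambda$ with $\lambda\gamma<0$ and $|\lambda|$ so large that $\E z(t_2)<0$.

\textbf{Step 4.} \emph{No strategy is optimal.} Suppose that $(\Theta,\Lambda)$, with $\Theta=(\Theta_1,\Theta_2)$, is optimal on $[0,T]$. The unique optimal control at $x_0=0$ is zero, so $\Lambda=0$. At $x_0=(0,1)$ we have $\E y\equiv0$. Hence the continuous function $\mu\triangleq\E z$ satisfies
\[
\dot\mu=\delta\Theta_2\mu\quad\text{a.e. on }[t_1,t_2],\qquad\mu(t_1)=1,\qquad\mu(t_2)<0.
\]
Let $\tau$ be the last zero of $\mu$ in $(t_1,t_2)$. By \eqref{rightloc} and Gronwall's inequality, $\mu$ vanishes on a right neighborhood of $\tau$. This is a contradiction.
\end{proof}

We arrive at the main result.

\begin{theorem}\label{thm:main}
For a right-continuous complete subfiltration $\GG$ of $\FF$, the following are equivalent.

(i) $\GG$ is increment preserving.

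(ii) For all $n,m$ and all data satisfying Assumptions \ref{A1} and \ref{A2}, Problem (P) is open-loop solvable if and only if it is weakly closed-loop solvable.

(iii) Every homogeneous problem with $n=2$, $m=1$, deterministic piecewise constant coefficients and positive weights has an optimal weak closed-loop strategy on $[0,T]$.
\end{theorem}
\begin{proof}
Weak closed-loop solvability implies open-loop solvability by definition, so Theorem \ref{thm:suff} gives (i) $\Rightarrow$ (ii). Problems with positive weights are open-loop solvable, so (ii) $\Rightarrow$ (iii). Proposition \ref{prop:nec} gives (iii) $\Rightarrow$ (i).
\end{proof}

\begin{remark}
Proposition \ref{prop:nec} excludes strict strategies in particular. If one pair has to serve all initial times, as in \cite[Theorem 5]{LWXZ}, it excludes every deterministic measurable gain, with no integrability required. Indeed, such a pair for \eqref{test} would satisfy $\Lambda=0$ and $K_s=\Theta\Phi_s$ for all $s$. Since $\Phi_s(s)=I_2$, this forces \eqref{rightloc}.
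\end{remark}

\subsection{Arbitrary information and random coefficients}\label{sec:weighted}
For the remaining filtrations, the filter $\widehat x$ can be replaced by another statistic of dimension $n$. The construction is a conditional version of the inverse flow formula used under full information in \cite{Tang,SXY}.

In this subsection $A,B,C_i,D_i,Q,S,R$ may be bounded $\FF$-progressively measurable processes, and $G$ may be bounded and $\F_T$-measurable. Lemmas \ref{lem:est} and \ref{lem:min} hold unchanged. We use the fact that the optional projection of a bounded right-continuous process is right-continuous \cite[Chapter VI, Theorem 47]{DM}. By truncation and Doob's maximal inequality, the same is true if the supremum of the process is integrable.

\begin{theorem}\label{thm:weighted}
Let $\GG$ be any right-continuous complete subfiltration of $\FF$, let the coefficients be bounded and random as above, and let Assumption \ref{A2} hold. For a fixed $s\in[0,T)$, the following are equivalent.

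(i) Problem (P) is open-loop solvable at $(s,x_0)$ for every $x_0\in\R^n$.

(ii) There are $\GG$-progressively measurable processes $H$ and $\Lambda$, and a continuous $\FF$-adapted $\R^{n\times n}$-valued process $\Psi$ with $\E\sup_t|\Psi(t)|^2<\infty$, such that for every $x_0$ the relation
\begin{equation}\label{weighted}
u(t)=H(t)\,\E_t\big[\Psi(t)^\top x(t)\big]+\Lambda(t),
\end{equation}
with $x$ given by \eqref{system}, has exactly one solution $u\in\UU[s,T]$, and this solution is optimal.
\end{theorem}
\begin{proof}
Only (i) $\Rightarrow$ (ii) needs proof. Let $U=U_s$ and $\Psi=\Psi_s$, and let $\Gamma$ be the right-continuous $\GG$-optional projection of $\Psi^\top\Psi$. Let $u^0$ and $x^0$ be the minimal control and state of Problem (P) at $(s,0)$. Put
\[
H\triangleq U\Gamma^\dagger,\qquad\Lambda(t)\triangleq u^0(t)-H(t)\E_t\big[\Psi(t)^\top x^0(t)\big].
\]

\textbf{Step 1.} \emph{Let $\tau$ be a $\GG$-stopping time with values in $[s,T]$, and let $\eta$ be a bounded $\G_\tau$-measurable vector with $\Gamma(\tau)\eta=0$. Then $U\eta=0$ a.e. on $[\tau,T]$ and $\Gamma\eta=0$ on $[\tau,T]$.}

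We have $\E|\Psi(\tau)\eta|^2=\E\langle\Gamma(\tau)\eta,\eta\rangle=0$. Hence $y\triangleq\one_{[\tau,T]}\Psi\eta$ is the homogeneous state from $(s,0)$ under the control $v\triangleq\one_{(\tau,T]}U\eta$. For each component $\eta_j$ of $\eta$, the control $\eta_jv$ is admissible and has state $\eta_jy$. These processes vanish before $\tau$, so
\[
\langle M_sv,v\rangle=\sum_{j=1}^n\beta_s\big((e_j,Ue_j),(0,\eta_jv)\big)=0
\]
by \eqref{MN} and the optimality of $Ue_j$. Since $M_s\ge0$, we get $v\in\ker M_s$. The same argument with $\eta_j\eta$ in place of $\eta$ gives $\eta_jv\in\ker M_s$. As $Ue_j$ is minimal,
\[
\|v\|^2=\sum_{j=1}^n\langle Ue_j,\eta_jv\rangle=0.
\]
Thus $v=0$ and $y=0$. The optional projection of $\Psi^\top y$ is $\one_{[\tau,T]}\Gamma\eta$, which therefore vanishes.

\textbf{Step 2.} \emph{Existence.} Apply Step 1 to a deterministic time $r$ and to the columns of the projection $I_n-\Gamma(r)^\dagger\Gamma(r)$. Almost surely, $\ker\Gamma(r)\subseteq\ker\Gamma(t)$ for all $t\ge r$, and $\ker\Gamma(r)\subseteq\ker U(t)$ for a.e. $t\ge r$. In particular, $t\mapsto\E[\operatorname{rank}\Gamma(t)]$ is nonincreasing, and so it is continuous outside a countable set. Let $t>s$ be a continuity point. Since ranks are integers, almost surely $\ker\Gamma(t)=\ker\Gamma(r)$ for some rational $r\in(s,t)$. By Fubini's theorem, $\ker\Gamma\subseteq\ker U$ a.e., that is, $H\Gamma=U$.

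The minimal control at $(s,x_0)$ is $u^0+Ux_0$, with state $x^0+\Psi x_0$. For this state the right-hand side of \eqref{weighted} equals $u^0+H\Gamma x_0$. So the minimal control solves \eqref{weighted}.

\textbf{Step 3.} \emph{Uniqueness.} Let $v$ be the difference of two solutions, and let $y$ be its homogeneous state, with $y(s)=0$. The conditional Cauchy--Schwarz inequality gives
\[
|v(t)|^2\le k(t)\,\E_t|y(t)|^2,\qquad k\triangleq|H|^2\operatorname{tr}\Gamma.
\]
Consider the $\GG$-stopping times
\[
\tau\triangleq\inf\Big\{t\ge s:\int_s^t|v|^2dr>0\Big\}\wedge T,\qquad
\tau'\triangleq\inf\Big\{t\ge\tau:\int_\tau^tk\,dr>1\Big\}\wedge T.
\]
By Step 1, $\Gamma(t)$ vanishes on $\ker\Gamma(\tau)$ for $t\ge\tau$. By right-continuity, it is uniformly positive on the orthogonal complement for $t$ close to $\tau$. So, almost surely on $\{\tau<T\}$, the processes $\Gamma$ and $\Gamma^\dagger$ are bounded on a right neighborhood of $\tau$, and $k$ is integrable there. Hence $\tau'>\tau$ on $\{\tau<T\}$.

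Put $\tilde k=k\one_{(\tau,\tau']}$ and $\tilde v=v\one_{[s,\tau']}$. The homogeneous state $\tilde y$ of $\tilde v$ from $(s,0)$ agrees with $y$ up to $\tau'$. Thus
\[
\int_s^T\tilde k\,dt\le1,\qquad|\tilde v(t)|^2\le\tilde k(t)\,\E_t|\tilde y(t)|^2.
\]
Choose $L$ such that the drift of $|\tilde y|^2$ is at most $L(|\tilde y|^2+|\tilde v|^2)$, and let $\chi(t)=\exp(-L\int_s^t(1+\tilde k)dr)$. Since $\chi$ and $\tilde k$ are $\GG$-adapted, It\^o's formula gives
\[
\E\big[\chi(t)|\tilde y(t)|^2\big]\le L\,\E\int_s^t\chi\big(|\tilde v|^2-\tilde k|\tilde y|^2\big)dr\le0.
\]
So $\tilde y=0$ and $\tilde v=0$. By the definition of $\tau$, this forces $\tau=T$ almost surely, and hence $v=0$.
\end{proof}

\section{Illustrative examples}\label{sec:ex}
\subsection{Gaussian information and information up to symmetry}
For filtrations generated by Wiener integrals, \eqref{IP} is easy to check.

\begin{proposition}\label{prop:gauss}
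Suppose that $\G_t$ is generated, up to null sets, by $\{\int_0^Tf^\top dW:f\in\mathcal H_t\}$, where $\mathcal H_t$ is a closed subspace of $L^2(0,t;\R^d)$. Then $\GG$ is increment preserving if and only if $\one_{[0,s]}\mathcal H_t\subseteq\mathcal H_t$ for all $s<t<T$.
\end{proposition}
\begin{proof}
Let $\pi_t$ be the orthogonal projection of $L^2(0,T;\R^d)$ onto $\mathcal H_t$. Then $\E_t[\mathcal E(f)]=\mathcal E(\pi_tf)$. This variable is $\F^s$-measurable exactly when $\pi_tf$ vanishes on $[0,s]$. By density, \eqref{IP} holds if and only if $\pi_t$ preserves $L^2(s,T;\R^d)$. This means that $\pi_t$ commutes with multiplication by $\one_{[0,s]}$, which is equivalent to the stated inclusion.
\end{proof}

Let $\theta_1,\dots,\theta_d$ be deterministic nondecreasing right-continuous functions with $0\le\theta_i(t)\le t$. By Proposition \ref{prop:gauss},
\[
\G_t=\sigma\big(W_i(r):r\le\theta_i(t),\ 1\le i\le d\big)
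\]
defines, after augmentation, an increment preserving filtration. The setting of \cite{LWXZ} is $d=2$, $\theta_1=0$ and $\theta_2(t)=t$. Other choices give a separate time-varying delay in each channel, or paths reported in batches. By contrast, observing only the values of $W$ at finitely many times, the first being $t_1\in(0,T)$, violates the criterion, because $\mathcal H_{t_1}=\R^d\one_{[0,t_1]}$.

There are also non-Gaussian examples. Let $\mathcal O$ be a compact group of orthogonal $d\times d$ matrices, and let $\G_t$ be generated by the $\mathcal O$-invariant functionals of $W|_{[0,t]}$. The controller then sees the noise up to, say, a global sign or a relabeling of the channels. If $\E[\eta|\F_t]=F(W)$, then $\E_t\eta=\int_{\mathcal O}F(OW)\,dO$, where $dO$ is the normalized Haar measure. Both operations preserve $L^2(\F^s)$, so $\GG$ is increment preserving.

\subsection{Noisy observations}\label{sec:noisy}
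The next result shows that observing a hidden signal in white noise always violates \eqref{IP}.

\begin{proposition}\label{prop:noisy}
Let $h$ be $\FF$-progressively measurable with $\E\int_0^T|h|^2dt<\infty$, and suppose that
\[
Y(t)=\int_0^th(r)dr+W_d(t)
\]
is $\GG$-adapted. If $\GG$ is increment preserving, then $h(r)$ is $\G_r$-measurable for a.e. $r$.
\end{proposition}
\begin{proof}
Fix $t<T$ and put $\tilde h(r)=h(r)-\E_t[h(r)]$. Since $Y(t)-Y(s)$ is $\G_t$-measurable for $s\le t$,
\[
(\E_t-I)\big[W_d(t)-W_d(s)\big]=\int_s^t\tilde h\,dr.
\]
Let $\zeta=(\E_t-I)W_d(t)$. As $\E_t$ commutes with $\E[\,\cdot\,|\F^s]$, we obtain $\int_s^t\tilde h\,dr=\E[\zeta|\F^s]$. The $\sigma$-fields $\F^s$ are nested, so the integrals of $\tilde h$ over disjoint subintervals of $[0,t]$ are orthogonal. Splitting $[s,t]$ into $N$ equal parts gives
\[
\E\Big|\int_s^t\tilde h\,dr\Big|^2\le\frac TN\,\E\int_s^t|\tilde h|^2dr\longrightarrow0\quad\text{as }N\to\infty.
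\]
Thus $\tilde h=0$ a.e. on $[0,t]$. Consequently, for a.e. $r$, the variable $h(r)$ is $\G_t$-measurable for every rational $t\in(r,T)$. The right-continuity of $\GG$ finishes the proof.
\end{proof}

For instance, let $d=2$, let $w$ be a state component with $dw=dW_1$, and let $\GG$ be the usual augmentation of the filtration generated by $dY=w\,dt+dW_2$, $Y(0)=0$. It depends neither on the control nor on the deterministic value $w(0)$. The Gaussian space of $Y$ corresponds to the closed subspace $\{(\int_\cdot^T\varphi\,dr,\varphi):\varphi\in L^2(0,T)\}$. This subspace does not contain $(\one_{[0,r]},0)$ for $r>0$, so $w(r)$ is not $\G_r$-measurable. Hence $\GG$ is not increment preserving.

Now append $w$ to system \eqref{test}. The outcome at $x_0=0$ gives $\Theta_3\widehat w+\Lambda=0$, and the rest of Step 4 in the proof of Proposition \ref{prop:nec} applies at $x_0=(0,1,0)$. We obtain a problem with positive weights and a noisy linear observation of its own state that is open-loop solvable but not weakly closed-loop solvable. So, with deterministic gains acting on $\widehat x$, the equivalence does not extend to the partial observation setting proposed in \cite[Section 6]{LWXZ}. By Theorem \ref{thm:suff}, it does extend if the state noise is additive and the filtration does not depend on the control.

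\subsection{A problem with delayed information}
Let $n=m=d=1$, $T=3$ and $\G_t=\F_{(t-1)^+}$. Consider
\[
dx=u\,dt+\one_{[0,1]}(t)u\,dW,\qquad J(s,x_0;u)=\E|x(3)|^2.
\]
A deterministic control supported in $[s\vee1,3]$ steers $x_0$ to zero. So the problem is open-loop solvable, and the optimal controls are those with $x(3)=0$.

Take $s=0$. By martingale representation, an admissible control has the form
\[
u(t)=\mu(t)+\int_0^{(t-1)^+}\phi(t,r)\,dW(r),\qquad\mu\triangleq\E u.
\]
By the stochastic Fubini theorem, $x(3)=0$ if and only if
\[
\int_0^3\mu\,dt=-x_0,\qquad\int_{r+1}^3\phi(t,r)\,dt=-\mu(r)\one_{[0,1]}(r)\quad\text{for a.e. }r\in[0,2].
\]
The second constraint and the Cauchy--Schwarz inequality give
\[
\|u\|^2\ge\int_0^3\mu^2dt+\int_0^1\frac{\mu(r)^2}{2-r}dr=\int_0^3\frac{\mu^2}{p}dt,\qquad
p(t)\triangleq\begin{cases}\dfrac{2-t}{3-t},&t<1,\\[2mm]1,&t\ge1,\end{cases}
\]
with equality for $\phi(t,r)=-\mu(r)\one_{[0,1]}(r)/(2-r)$. Under the first constraint, the right-hand side is least for $\mu=-x_0p/\int_0^3p\,dr$. Hence $\Phi_0(t)=\int_t^3p\,dr/\int_0^3p\,dr$, which is positive on $[0,3)$. Formulas \eqref{gain} and \eqref{offset} give $\Lambda^*=0$ and
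\[
\Theta^*(t)=-\frac{p(t)}{\int_t^3p\,dr}=
\begin{cases}
-\dfrac{2-t}{(3-t)\big(3-t-\ln\frac{3-t}2\big)},&0\le t<1,\\[4mm]
-\dfrac1{3-t},&1\le t<3.
\end{cases}
\]
By Theorem \ref{thm:suff}, the feedback $u(t)=\Theta^*(t)\E[x(t)|\F_{(t-1)^+}]$ is optimal at every initial pair. The argument of Remark \ref{rem:strict} shows that no gain in $L^2(0,3)$ is optimal on $[0,3]$.

\section{Conclusions and future works}\label{sec:con}
For bounded deterministic coefficients, we determined the subfiltrations of a Brownian filtration under which open-loop solvability always yields an optimal weak closed-loop strategy in the sense of Definition \ref{def:weak}: they are the increment preserving ones. For every subfiltration, a weighted filter gives an optimal feedback at each fixed initial time at which the problem is solvable for all initial states. Two questions are not treated here. The first is to characterize the filtrations for which a $\GG$-adapted random gain acting on $\widehat x$ always suffices. The second concerns observation filtrations that depend on the control, where the admissible controls need not form a linear space.

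\end{document}
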